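# Globally Optimal Outcome-Driven Inference via Sampled Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-driven reinforcement learning (Rudner et al., 2021) maximizes a variational bound jointly over a policy and a distribution on the time at which an outcome is achieved. We ask how hard this maximization is, and show that the answer is governed by the range $B$ of the outcome log-likelihood. A sampled form of policy iteration, with restarts, comes within $\varepsilon$ of the global optimum in time $\exp(O(B^2\log^2(2+B/\varepsilon)))$ multiplied by the horizon and the model size. Under Gap-ETH, the exponent $B^2$ is necessary. Under ETH, the dependence on $1/\varepsilon$ cannot be made polynomial, even for constant $B$. When $B$ is unrestricted, it is NP-hard to improve the error guarantee of the best fixed deadline by any constant factor. The same algorithm gives a fully polynomial approximation scheme for two-block mean-field inference with any bounded interaction.

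## 1 Introduction

An agent that is asked to achieve an outcome must decide both how and when to do so. Rudner et al. [1] make both decisions by variational inference. They first solve a warm-up problem with a given deadline, and then replace the deadline by a learned distribution over termination times, which we call a *clock*. In their variational family, the clock is independent of the trajectory and acts as a learned discount schedule.

Each half of the resulting problem is easy. Dynamic programming gives the best policy for a clock, and the best clock for a policy has a closed form. The joint problem is harder, because a policy prepared for certain deadlines makes those deadlines more likely. We therefore ask: *when can the policy and the clock be optimized together?*

The deciding quantity is the range $B$ of the reward $\log p_d(g\mid s,a)$. Sparse rewards correspond to large $B$, and dense rewards of the kind sought in [1] correspond to moderate $B$. Our results make the computational benefit of such rewards precise.

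**Contributions.** We give an algorithm that repeatedly samples a deadline from the current clock and plans for all deadlines sampled so far. We bound its probability of approaching the global optimum in terms of $B$ and the accuracy alone. We prove a matching lower bound: under Gap-ETH, solving the problem to constant accuracy takes time $\exp(\tilde\Theta(B^2))$, up to factors polynomial in the instance size. We also determine the best error attainable in polynomial time for unrestricted $B$, including its leading constant, and rule out a fully polynomial scheme for constant $B$. To our knowledge, these are the first complexity bounds for this problem.

## 2 Preliminaries

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, known dynamics $p_d$, initial state $s_0$ and outcome $g\in\mathcal S$. The action prior $p(a\mid s)$ is positive. The time prior is $p_T(t)=(1-\gamma)\gamma^t$, and $H=1/(1-\gamma)$ is the horizon. We assume that the reward $\ell(s,a)=\log p_d(g\mid s,a)$ is finite, and set
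$$B=\max\{1,\ \max\ell-\min\ell\}.$$
Adding a constant to $\ell$ only shifts the objective, so we normalize $\ell\in[-B,0]$. The size $N$ of an instance is $H$ plus the bit length of its description.

**The Variational Objective.** Policies may depend on the whole history. Let $K_t(\pi\|\pi')$ be the KL divergence between the laws of $(a_0,s_1,\dots,s_t,a_t)$ under two policies. For a clock $q$, define
$$J_t(\pi)=\mathbb E_\pi[\ell(s_t,a_t)]-K_t(\pi\|p),\qquad \mathcal F(\pi,q)=\sum_t q(t)J_t(\pi)-\mathrm{KL}(q\|p_T).$$
This is the bound of [1, Theorem 1 and Proposition 3]. By the Gibbs variational principle, its maximum over clocks and the maximizing clock are
$$G(\pi)=\log\sum_t p_T(t)e^{J_t(\pi)},\qquad q_\pi(t)=p_T(t)e^{J_t(\pi)-G(\pi)}.\tag{1}$$
Let $\mathcal F^\star=\sup_\pi G(\pi)$, which lies in $[-B,0]$. An *$\varepsilon$-solution* is a number in $[\mathcal F^\star-\varepsilon,\mathcal F^\star]$. Our algorithms also return a clock and a time-dependent Markov policy attaining this number.

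**Alternating Maximization.** The global optimality argument of [1, Theorem 2] appeals to concavity. In this variational family, however, $\mathcal F$ is not jointly concave, and alternation can stall.

For an illustration with freely chosen rewards, take $\gamma=1/2$, $B\ge150$, and one decision at time $0$ with a uniform prior. The safe action earns $-B/3$ at all times. The fast action earns $0$ at time $0$ and $-B$ afterwards. If $q(0)\le0.6$, the best policy chooses the fast action with probability $x\le e^{-B/15}$, and the next clock has $q(0)=1/(1+e^{-Bx})<0.6$. Alternation started at $p_T$ thus stays below $-B/4$, although the fast action with deadline $0$ attains $-\log4$.

**Scope.** The actor–critic implementation in [1] lets the termination probability depend on the current state. That defines a larger variational family, to which our lower bounds do not apply.

## 3 The Complexity of Outcome-Driven Inference

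We first compare learned clocks with fixed deadlines, and then turn to bounded rewards. All three lower bounds hold with a uniform action prior and strictly positive dynamics. They also hold when policies are required to be stationary.

### 3.1 Warm-up: Committing to a Single Deadline

The simplest method solves the fixed-time problem of [1] for each deadline and keeps the best result.

**Proposition 1.** *Let $L=\lceil H(B+1)\rceil$ and $D=\max_{t<L}\max_\pi\{\log p_T(t)+J_t(\pi)\}$. Then $\mathcal F^\star-\log(2L)\le D\le\mathcal F^\star$.*

*Proof.* A point-mass clock attains $D$. For any $\pi$, Equation (1) gives $e^{G(\pi)}\le Le^D+\gamma^L\le Le^D+e^{\mathcal F^\star-1}$. Take the supremum over $\pi$ and use $1-1/e>1/2$. ∎

**Theorem 1.** *For every $\delta\in(0,1)$, computing a $(1-\delta)\log(2L)$-solution is NP-hard, even with two actions.*

*Proof.* See Appendix A.1. ∎

A learned clock can be worth almost $\log(2L)$ nats more than any fixed deadline. Theorem 1 shows that, in the worst case, an efficient algorithm cannot secure any fixed fraction of this gain unless $\mathrm P=\mathrm{NP}$.

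### 3.2 Lower Bounds for Bounded Rewards

We use the Exponential Time Hypothesis (ETH) and Gap-ETH for randomized algorithms, through two standard consequences.

* Under ETH, 3-colorability of $v$-vertex graphs cannot be decided in time $2^{o(v)}$ [2].
* Under Gap-ETH [3, 4] and the reductions of [5], there are constants $d$ and $0<\alpha_0<\alpha_1$ with the following property. In $n$-vertex graphs of maximum degree at most $d$, independence number at least $\alpha_1n$ cannot be distinguished from independence number at most $\alpha_0n$ in time $2^{o(n)}$.

**Theorem 2.** *Under Gap-ETH, there is a constant $c>0$ such that no algorithm computes a $cB$-solution in time $e^{o(B^2)}\,\mathrm{poly}(N)$, even with two actions.*

*Proof.* See Appendix A.1. ∎

**Theorem 3.** *Under ETH, there is a constant $B_0$ such that no algorithm, given $\varepsilon$ and an instance with $B\le B_0$, computes an $\varepsilon$-solution in time $(N/\varepsilon)^{o(\log\log(N/\varepsilon))}$.*

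*Proof.* See Appendix A.2. ∎

Theorem 3 uses a special feature of the objective: the clock discounts the policy's KL cost as well as its reward. A late decision matters little to the objective, but it also costs little. It can therefore remain as nonconcave as an early decision.

## 4 Outcome-Driven Inference via Sampled Deadlines

### 4.1 Sampled-Deadline Policy Iteration

Let $\mathcal D$ be a finite multiset of deadlines, and let $n_u$ count its elements that are at least $u$.

**Definition 1.** If $n_u=0$, set $Q_u=V_u=0$. Otherwise, let $h_u=1-n_{u+1}/n_u$ and
$$Q_u(s,a)=h_u\ell(s,a)+(1-h_u)\,\mathbb E[V_{u+1}(s')\mid s,a],\qquad V_u(s)=\log\sum_a p(a\mid s)e^{Q_u(s,a)}.$$
The policy $\pi^{\mathcal D}$ is given by $\pi^{\mathcal D}_u(a\mid s)=p(a\mid s)e^{Q_u(s,a)-V_u(s)}$.

This is the outcome-driven backup of [1] for the empirical clock of $\mathcal D$. Every $Q_u$ and $V_u$ takes values in $[-B,0]$.

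> **Algorithm 1: Sampled-Deadline Policy Iteration**
>
> Start with $\mathcal D=\emptyset$. For $j=1,\dots,k$:
> 1. Compute $\pi_j=\pi^{\mathcal D}$ by a backward pass.
> 2. Compute $G(\pi_j)$ and $q_{\pi_j}$ by a forward pass.
> 3. Draw $t_j\sim q_{\pi_j}$ and add it to $\mathcal D$.
>
> Return the pair $(\pi_j,q_{\pi_j})$ with the largest value.

**Theorem 4.** *There is an absolute constant $C$ such that, for every finite MDP and every time prior, Algorithm 1 satisfies*
$$\mathbb E\exp\Big(-\sum_{j=1}^k\big(\mathcal F^\star-G(\pi_j)\big)\Big)\ge e^{-R_k},\qquad R_k=CB^2\log^2(2+k/B).\tag{2}$$
*In particular, with probability at least $e^{-R_k}/2$, its error is at most $(R_k+\log2)/k$.*

*Proof.* See Appendix A.3. ∎

The proof considers what would happen if the deadlines came from an optimal clock. Planning for the past deadlines would then have regret at most $R_k$. A change of measure converts this regret bound into a success probability for the actual algorithm.

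**Corollary 1.** *For $0<\varepsilon\le B$, restarts of Algorithm 1 give an $\varepsilon$-solution with probability at least $2/3$, using*
$$\exp\big(O(B^2\log^2(2+B/\varepsilon))\big)\cdot H|\mathcal S|^2|\mathcal A|$$
*arithmetic operations, counting $\exp$ and $\log$ as operations.*

*Proof.* See Appendix A.3. ∎

At $\varepsilon=cB$ the exponent is $O(B^2)$, which matches Theorem 2 up to a constant. At $\varepsilon=1$ it matches up to a factor $O(\log^2B)$, and the algorithm is polynomial whenever $B\log B=O(\sqrt{\log N})$. For constant $B$ it is quasi-polynomial in $1/\varepsilon$, and Theorem 3 excludes a polynomial bound.

### 4.2 Two-Block Mean-Field Inference

When the KL cost does not depend on the sampled variable, the algorithm is fully polynomial for every fixed $B$.

**Corollary 2.** *Let $\mu,\nu$ be positive distributions on finite sets $\mathcal X,\mathcal Y$, and let $A:\mathcal X\times\mathcal Y\to[-B,0]$ with $B\ge1$. For $0<\varepsilon\le B$, the objective*
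$$\mathbb E_{x\otimes y}[A]-\mathrm{KL}(x\|\mu)-\mathrm{KL}(y\|\nu)$$
*can be maximized over distributions $x,y$ to within $\varepsilon$, with probability at least $2/3$, in $(2+B/\varepsilon)^{O(B^2)}|\mathcal X||\mathcal Y|$ operations.*

*Proof.* See Appendix A.3. ∎

## 5 Related Work

Treating the horizon as a latent variable goes back to Toussaint and Storkey [6], and the objective studied here is due to Rudner et al. [1]. Eysenbach et al. [7] tighten a related bound with a learned discount schedule, without proposing an algorithm for the tightened bound. Lázaro-Gredilla et al. [8] compare variational formulations of planning at a fixed horizon. Recent work treats regularized control with a given state-dependent discount [9, 10]. Our question concerns optimizing the schedule itself.

For two-block mean-field inference, Bhattacharya et al. [11] prove global convergence of coordinate ascent when the blocks interact weakly enough, which forces a unique optimum. Our guarantees allow any bounded interaction and many optima. Sampling, regularity and convex hierarchies handle multiple optima in games and dense spin systems [12, 13, 14], at a cost exponential in a power of $1/\varepsilon$. For the two-block problem, drawing each sample from the current iterate makes the cost polynomial in $1/\varepsilon$.

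Several ingredients are borrowed. Algorithm 1 has the form of stochastic approximation EM [15] with step size $1/j$. Replicating latent variables to locate a global maximum appears in [16], and the link between regret and sums over sequences is due to Shtarkov [17]. Following the leader has logarithmic regret for strongly convex losses [18]. That result does not apply directly here, because a deadline supplies no curvature after it expires. Our variance bound is in the spirit of [19].

Theorem 2 uses birthday repetition [20], with a counting argument in the spirit of [21]. Theorem 3 uses variable grouping as in [22], together with the rotational symmetry of the mean-field XY model.

## 6 Conclusion

We showed that the cost of jointly inferring a policy and a termination time is controlled by the squared range of the outcome log-likelihood. Sampling deadlines attains this cost up to logarithmic factors in the exponent. Without a bound on the range, a fixed deadline has the best possible worst-case guarantee to leading order.

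One gap remains. For constant $B$, our upper bound is $(1/\varepsilon)^{O(\log(1/\varepsilon))}$, while our lower bound has $\log\log(1/\varepsilon)$ in the exponent. Our algorithm also assumes a known tabular model, and we leave function approximation open.

## References

[1] T. Rudner, V. Pong, R. McAllister, Y. Gal, S. Levine. Outcome-driven reinforcement learning via variational inference. NeurIPS, 2021.

[2] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

[3] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.

[4] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[5] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.

[6] M. Toussaint, A. Storkey. Probabilistic inference for solving discrete and continuous state Markov decision processes. ICML, 2006.

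[7] B. Eysenbach, A. Khazatsky, S. Levine, R. Salakhutdinov. Mismatched no more: Joint model-policy optimization for model-based RL. NeurIPS, 2022.

[8] M. Lázaro-Gredilla, L. Ku, K. Murphy, D. George. What type of inference is planning? NeurIPS, 2024.

[9] N. Milosevic et al. Stochastic decision horizons for survival-based constrained reinforcement learning. arXiv:2602.04599, 2026.

[10] Y. Wang et al. AdaGamma: State-dependent discounting for temporal adaptation in reinforcement learning. arXiv:2605.06149, 2026.

[11] A. Bhattacharya, D. Pati, Y. Yang. On the convergence of coordinate ascent variational inference. arXiv:2306.01122, 2023.

[12] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.

[13] V. Jain, F. Koehler, E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. COLT, 2018.

[14] V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding. STOC, 2019.

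[15] B. Delyon, M. Lavielle, E. Moulines. Convergence of a stochastic approximation version of the EM algorithm. Annals of Statistics, 1999.

[16] A. Doucet, S. Godsill, C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. Statistics and Computing, 2002.

[17] Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.

[18] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[19] M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[20] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.

[21] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC, 2017.

[22] D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. SIAM Journal on Computing, 2018.

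[23] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing, 2007.

# Supplementary Material

## A Proofs & Derivations

The reductions construct *free instances*, which have a uniform action prior and a reward chosen separately from the dynamics. Lemma 1 in Appendix A.4 converts these to outcome-driven instances with arbitrarily small error. In each reduction, the lower bound on $\mathcal F^\star$ uses a stationary policy, and the upper bound covers all policies.

### A.1 Hardness from Independent Sets

Take a graph with $n$ vertices, a nonempty edge set $E$, maximum degree at most $d$, and independence number $\alpha n$. Given positive integers $m,r$ with $r+1\le n^m$, define a two-action free instance with $H=r+1+n^m$. The state records the time until absorption.

* At each time $1,\dots,r$, the state displays a fresh uniformly random edge. The action selects an endpoint, which is added to a list $X$ stored in the state.
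* The times $r+1,\dots,H-1$ are labeled by the $m$-tuples $Y$ of vertices. At the time labeled $Y$, the reward is $0$ if $Y$ contains no vertex of $X$.
* Every other reward is $-B$, and the state is absorbing from time $H$ on.

**Proposition 2 (Value of the Graph Instance).** *For every integer $k\ge1$ and every $\theta\in(0,1]$,*
$$\frac{\alpha^m2^{-r}}6\ \le\ e^{\mathcal F^\star}\ \le\ e^{-B\theta}+2^{n/k}\bar\alpha^m,\qquad \bar\alpha=\alpha+\frac{k\theta|E|}{rn}+\frac{(r-1)md}{n}.$$

*Proof.* For $t<H$ we have $1/(eH)\le p_T(t)\le1/H$. Each labeled time therefore has prior probability between $n^{-m}/6$ and $n^{-m}$.

For the lower bound, fix a maximum independent set. Always select an endpoint outside it, and act uniformly at other times. The KL cost is at most $r\log2$, and at least $(\alpha n)^m$ labeled times have reward $0$ almost surely.

For the upper bound, fix any policy. Let $\mathcal Y$ be the set of tuples that meet $X$ with probability at most $\theta$. Dropping the KL cost gives
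$$e^{G(\pi)}\le e^{-B\theta}+|\mathcal Y|/n^m.$$

Take any $Y_1,\dots,Y_k\in\mathcal Y$. Let $U$ be the set of their vertices and $e(U)$ the number of edges inside $U$. Assign each vertex of $U$ to one index $i$ such that $Y_i$ contains it. Mark an index when the policy selects a vertex assigned to it. By the definition of $\mathcal Y$, the expected number of marked indices is at most $k\theta$.

Before each selection, at most $r-1$ indices are marked, and their vertices touch at most $(r-1)md$ edges. Any other edge inside $U$ produces a new mark, whichever endpoint is selected. Hence
$$k\theta\ge r\,\frac{e(U)-(r-1)md}{|E|}.$$
Deleting one endpoint of every edge inside $U$ leaves an independent set, so $|U|\le\alpha n+e(U)\le\bar\alpha n$.

There are at most $2^n$ choices of $U$, and each supports at most $(\bar\alpha n)^{mk}$ sequences $(Y_1,\dots,Y_k)$. Thus $|\mathcal Y|^k\le2^n(\bar\alpha n)^{mk}$, which gives the claim. ∎

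**Proof of Theorem 1 (Optimality of a Fixed Deadline).** For every $\eta>0$, it is NP-hard to distinguish $\alpha\ge n^{-\eta}$ from $\alpha\le n^{\eta-1}$ [23]. Choose
$$\eta=\delta/4,\quad m=\lceil8/\delta\rceil,\quad r=1,\quad k=n,\quad\theta=n^{-3},\quad B=mn^3\log n.$$
The instance has polynomial size. Since $\bar\alpha\le\alpha+1/n\le2\alpha$, Proposition 2 gives
$$\alpha^m/12\le e^{\mathcal F^\star}\le3(2\alpha)^m.$$
The values of $\mathcal F^\star$ in the two cases are separated by $(1-\delta/2)m\log n-O(m)$. For large $n$ we have $\log(2L)\le(m+4)\log n$. Since $(1-\delta/2)m>(1-\delta)(m+4)$, a $(1-\delta)\log(2L)$-solution distinguishes the cases. ∎

**Proof of Theorem 2 (Quadratic Exponent).** Take the constants $d,\alpha_0,\alpha_1$ from Section 3.2. Fix a rational $\delta\in(0,1)$ such that $\alpha_1\ge e^{4\delta}(\alpha_0+3d\delta)$. Choose
$$m=\lceil\sqrt n\rceil,\quad r=\lceil\delta m\rceil,\quad k=\lceil m/\delta\rceil,\quad\theta=\delta^3.$$
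Let $B=\Theta(m)$ be the least multiple of $\log2$ with $e^{-B\theta}\le\alpha_0^m$.

For large $n$ we have $n/k\le\delta m$ and $\bar\alpha\le\alpha+3d\delta$. Proposition 2 gives
$$\alpha\ge\alpha_1\ \Rightarrow\ e^{\mathcal F^\star}\ge\alpha_1^m2^{-\delta m}/12,\qquad \alpha\le\alpha_0\ \Rightarrow\ e^{\mathcal F^\star}\le2^{1+\delta m}(\alpha_0+3d\delta)^m.$$
The gap in $\mathcal F^\star$ is at least $(4-2\log2)\delta m-\log24=\Omega(B)$. The instance can be built in time $n^{O(m)}=2^{o(n)}$, and $B^2=\Theta(n)$. For small enough $c$, the hypothesized algorithm would distinguish the cases in time $2^{o(n)}$. ∎

### A.2 Hardness at Constant Range

**Proof of Theorem 3 (No Fully Polynomial Scheme).** We build $n$ stages, each with a circle of equally good choices. A very small final reward tests whether the chosen points encode a proper coloring.

*Step 1: One stage.* Let $I_k(\lambda)=\mathbb E[e^{\lambda\cos\phi}\cos k\phi]$ for a uniform angle $\phi$. These are the modified Bessel functions. Let $x_{\lambda,\theta}$ be the distribution with density $e^{\lambda\cos(\phi-\theta)}/I_0(\lambda)$ relative to the uniform law. For $\rho\in[0,1)$, define
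$$\Gamma(\rho)=\sup_\lambda\{\lambda\rho-\log I_0(\lambda)\},\qquad f(\rho)=\log(1+I_0(\beta\rho)),\qquad\psi=\Gamma-f.$$
We claim that for a large enough integer $\beta$, there is $\rho_*\in(0,1)$ with
$$\psi(\rho)\ge\psi(\rho_*)+\tfrac12(\rho-\rho_*)^2\qquad\text{for all }\rho\in[0,1).\tag{3}$$

As $\lambda\to\infty$, Laplace's method gives $\log I_0(\lambda)=\lambda-O(\log\lambda)$ and $\mathbb E_{x_{\lambda,0}}(1-\cos\phi)^2=O(\lambda^{-2})$. We have $\Gamma''(\rho)=1/\mathrm{Var}_{x_{\lambda,0}}(\cos\phi)$ at $\lambda=\Gamma'(\rho)$. Both $\Gamma'$ and $\Gamma''$ therefore tend to infinity as $\rho\to1$.

Next, $f''(\rho)=\beta^2\mathrm{Var}(\xi)$, where $\xi=0$ with probability $1/(1+I_0(\beta\rho))$, and otherwise $\xi=\cos\phi$ with $\phi\sim x_{\beta\rho,0}$. Thus $f''\le\beta^2$ everywhere. Also, $f''\le\beta^2\mathbb E(1-\xi)^2=O(1)$ uniformly over $\rho\ge1/2$ and $\beta\ge1$. So there is $\rho_0\in[1/2,1)$, independent of $\beta$, such that $\psi''\ge1$ on $[\rho_0,1)$.

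On $[0,\rho_0]$ we have $\psi\ge-\beta\rho_0-\log2$. At $\rho_1=(1+\rho_0)/2$ we have $\psi\le-\beta\rho_1+O(\log\beta)$, which is smaller by at least $1$ for large $\beta$. The minimizer therefore lies in $(\rho_0,1)$, and (3) follows.

Fix such a $\beta$. Set $Z=e^{-\psi(\rho_*)}\ge2$ and $\lambda=\Gamma'(\rho_*)=f'(\rho_*)$, and write $x_\theta=x_{\lambda,\theta}$.

*Step 2: The test.* Given a graph on $v$ vertices, with $v$ large, let $z=\lfloor\frac14\log_3v\rfloor$. Split the vertices into $n=\lceil v/z\rceil$ groups of size at most $z$. A label $c\in\{0,\dots,M-1\}$, with $M=3^z\le\sqrt n$, encodes a coloring of a group. A pair of labels is *bad* for groups $j<j'$ if it leaves a monochromatic edge inside their union. The graph is 3-colorable exactly when some labeling has no bad pair.

The Fejér weights
$$b_c(\theta)=\Big|\frac1M\sum_{k=0}^{M-1}e^{\mathrm ik(\theta-2\pi c/M)}\Big|^2$$
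are nonnegative, sum to $1$ over $c$, and satisfy $b_c(2\pi c/M)=1$. Divide the $k$th Fourier coefficient of $b_c$ by $I_{|k|}(\lambda)/I_0(\lambda)$. This gives a real trigonometric polynomial $\tilde b_c$ with $\mathbb E_{x_\theta}[\tilde b_c]=b_c(\theta)$. Define
$$W_{jj'}(\phi,\phi')=\sum_{(c,c')\text{ bad for }j,j'}\tilde b_c(\phi)\,\tilde b_{c'}(\phi').$$
Since $I_k(\lambda)\ge(\lambda/2)^k/k!$, this function and its first derivatives are bounded in absolute value by $2^{O(M\log M)}\le2^n$.

*Step 3: The instance.* For now, actions are angles with a uniform prior. Let $P$ be a large integer, and set
$$\gamma=Z^{-1/P},\qquad\sigma=e^{-(\beta+1)n},\qquad\eta=2^{-5n}\sigma.$$
Stage $j\in\{1,\dots,n\}$ consists of the times $(j-1)P+u$ with $0\le u<P$. Its first action $\phi_j$ is stored for the rest of the stage, and its other actions have no effect. The reward at position $u$ is
$$\beta\cos(\phi_j-2\pi u/P)-\log\big(ZP(1-\gamma)\gamma^u\big).$$
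The second term gives every time in stage $j$ the weight $Z^{-j}/P$ in (1).

The first transition also draws a uniform pair $j<j'$. The state retains this pair and its two angles. At all times $t\ge nP$, the reward is $-\eta W$, where $W=W_{jj'}(\phi_j,\phi_{j'})$. Since $P(1-\gamma)\to\log Z$ and $\gamma^u\in[1/Z,1]$, all rewards are bounded by an absolute constant.

*Step 4: The value of a policy.* Consider a policy with finite KL costs. Let $\kappa_j$ be the expected KL cost of choosing $\phi_j$, and define
$$\rho_je^{\mathrm i\theta_j}=\mathbb E[e^{\mathrm i\phi_j}],\qquad\tau=-\eta\,\mathbb E[W],\qquad\omega_j=Z^{-j}e^{-\kappa_1-\dots-\kappa_j},$$
with $\rho_j\ge0$ and $\omega_0=1$. Replacing the Riemann sum in each stage by its integral gives
$$G(\pi)\le\log\Xi+O(1/P),\qquad\Xi=\sum_{j=1}^n\omega_jI_0(\beta\rho_j)+\omega_ne^\tau.$$
Equality holds up to $O(1/P)$ if all other actions are uniform.

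Let $\Delta_j=\kappa_j-f(\rho_j)+\log Z$ and $\Delta=\sum_j\Delta_j$. The Gibbs principle gives $\kappa_j\ge\Gamma(\rho_j)$, so (3) implies $\Delta_j\ge\frac12(\rho_j-\rho_*)^2$. The identity $\omega_j(1+I_0(\beta\rho_j))=\omega_{j-1}e^{-\Delta_j}$ telescopes to
$$\Xi=1-\sum_j\omega_{j-1}(1-e^{-\Delta_j})+\omega_n(e^\tau-1).\tag{4}$$
As $f\le\beta+1$, the same identity gives $\sigma e^{-\Delta_1-\dots-\Delta_j}\le\omega_j\le1$. Hence
$$\Xi\le1-\sigma(1-e^{-\Delta})+\omega_n(e^\tau-1).\tag{5}$$

*Step 5: The gap.* If the graph has a proper coloring with labels $c_j$, draw the angles $\phi_j\sim x_{2\pi c_j/M}$ independently. Then $\Delta=\tau=0$, and (4) gives $\Xi=1$.

Now suppose there is no proper coloring. If $\Delta>2^{-3n}$, then (5) and $|\tau|\le2^{-4n}\sigma$ give $\Xi\le1-2^{-3n-2}\sigma$.

Suppose instead that $\Delta\le2^{-3n}$. The expected KL divergence of the conditional law of $\phi_j$ from $x_{\theta_j}$ equals
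$$\kappa_j-\lambda\rho_j+\log I_0(\lambda)=\Delta_j+f(\rho_j)-f(\rho_*)-f'(\rho_*)(\rho_j-\rho_*)\le(1+\beta^2)\Delta_j.$$
By the chain rule and Pinsker's inequality, the joint law of the tested pair and the angles is within total variation $O(2^{-3n/2})$ of the product law with $\phi_j\sim x_{\theta_j}$.

Under that product law, $\mathbb E[W]$ is the probability of testing a bad pair when each group $j$ independently receives label $c$ with probability $b_c(\theta_j)$. Every labeling has a bad pair, so this probability is at least $2/n^2$. Since $|W|\le2^n$, the policy itself has $\mathbb E[W]\ge1/n^2$ for large $n$. Equation (5) then gives $\Xi\le1-\sigma\eta/(4n^2)$.

In both cases $\Xi\le1-2^{-C_1n}$ for an absolute constant $C_1$.

*Step 6: Discretization.* Restrict the actions to multiples of $2\pi/P$. Rounding an angle changes each reward by $O(1/P)$. A policy on the grid gives a policy on the circle with the same KL costs, by spreading each action uniformly over its arc. Conversely, rounding the independent draws in Step 5 does not increase their KL costs. Both bounds therefore carry over with error $O(1/P)$.

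Rounding $\gamma$ to a rational within $P^{-3}$ moves the time prior by $O(P^{-2})$ in total variation. Together with rounding each $e^\ell$ within $1/P$, this changes $\mathcal F^\star$ by $O(1/P)$. The required digits of $\rho_*$, $\lambda$ and $Z$ can be computed by bisection in time $\mathrm{poly}(P)$.

Take $P=2^{C_2n}$ with $C_2$ large enough. We obtain an instance of size $2^{O(n)}$ and constant range, for which a $2^{-O(n)}$-solution decides 3-colorability. The hypothesized algorithm would take time $2^{o(n\log n)}=2^{o(v)}$. ∎

### A.3 Sampled-Deadline Policy Iteration

Define the best cumulative value and the regret incurred on a new deadline by
$$\Psi(\mathcal D)=\max_\pi\sum_{t\in\mathcal D}J_t(\pi),\qquad r(\mathcal D,t)=\Psi(\mathcal D+t)-\Psi(\mathcal D)-J_t(\pi^{\mathcal D}).$$
By Lemma 2, $\pi^{\mathcal D}$ attains the maximum. For a sequence of deadlines, write $r_j=r(\{t_1,\dots,t_{j-1}\},t_j)$.

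**Proposition 3 (Regret for Independent Deadlines).** *If $t_1,\dots,t_k$ are i.i.d. from any clock, then $\mathbb E\sum_jr_j\le R_k$.*

*Proof.* Fix $\mathcal D$ of size $j-1$ and a new deadline $t$. Write $\pi=\pi^{\mathcal D}$, $\pi'=\pi^{\mathcal D+t}$ and $w_u=n_u+1$. Define
$$\kappa_u=\mathbb E_{\pi'}\mathrm{KL}\big(\pi'_u(\cdot\mid s_u)\,\|\,\pi_u(\cdot\mid s_u)\big),\qquad\Lambda_I=\sum_{u\in I}\log\frac{\pi_u(a_u\mid s_u)}{p(a_u\mid s_u)},$$
and let $X=\ell(s_t,a_t)-\Lambda_{[0,t]}$. Then
$$J_t(\pi)=\mathbb E_\pi X,\qquad J_t(\pi')=\mathbb E_{\pi'}X-\sum_{u\le t}\kappa_u.$$
Lemma 2 gives $\Psi(\mathcal D+t)=\Psi(\mathcal D)-\sum_un_u\kappa_u+J_t(\pi')$. Therefore
$$r(\mathcal D,t)\le\mathbb E_{\pi'}X-\mathbb E_\pi X-\sum_{u\le t}w_u\kappa_u.\tag{6}$$

The sequence $w_u$ is nonincreasing, so the sets $I_b=\{u\le t:2^b\le w_u<2^{b+1}\}$ are intervals. For each nonempty $I_b$, let
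$$X_b=-\Lambda_{I_b}+\mathbf 1\{t\in I_b\}\,\ell(s_t,a_t),$$
so that $X=\sum_bX_b$. If $I_b=[v,v']$, then $w_v\le2w_{v'}-1$, that is, $n_v\le2n_{v'}$. Lemma 3 and $\ell\in[-B,0]$ give $\mathbb E_\pi e^{X_b}\le1$ and $\mathbb E_\pi X_b^2\le(5B)^2$.

Set $c_0=1$ and $c_b=2^{b-1}$ for $b\ge1$. Since $c_0+\dots+c_b=2^b$,
$$\sum_{u\le t}w_u\kappa_u\ge\sum_{b:\,I_b\ne\emptyset}c_b\,K_{\max I_b}(\pi'\|\pi).$$
Substitute this into (6). Applying Lemma 4 to each $X_b$, on trajectories up to time $\max I_b$, gives
$$r(\mathcal D,t)\le\sum_{b:\,I_b\ne\emptyset}\min\{5B,\ 28B^22^{-b}\}.$$

A nonempty $I_b$ requires $2^b\le j$ and $w_t<2^{b+1}$. Here $w_t$ counts the deadlines, among all $j$, that are at least $t$. In any list, at most $x$ entries have such a count at most $x$. Exchangeability therefore gives $\Pr(w_{t_j}<2^{b+1})\le2^{b+1}/j$, and
$$\mathbb E[r_j]\le\frac1j\sum_{b\ge0:\,2^b\le j}\min\{10B\,2^b,\ 56B^2\}.$$
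For $j\le B$, this is at most $20B$. For $j>B$, it is at most $B^2(76+56\log_2(j/B))/j$. Summing over $j\le k$ proves the claim. ∎

**Proof of Theorem 4 (Global Guarantee).** Fix any policy $\pi^\circ$. For every sequence of deadlines, telescoping gives
$$\sum_jJ_{t_j}(\pi^\circ)\le\Psi(\{t_1,\dots,t_k\})=\sum_j\big(J_{t_j}(\pi_j)+r_j\big).$$
Algorithm 1 generates this sequence with probability $\prod_jq_{\pi_j}(t_j)$. Using (1) twice,
$$\begin{aligned}\mathbb E\,e^{\sum_jG(\pi_j)}&=\sum_{t_1,\dots,t_k}\prod_jp_T(t_j)e^{J_{t_j}(\pi_j)}\\&\ge e^{kG(\pi^\circ)}\sum_{t_1,\dots,t_k}\Big(\prod_jq_{\pi^\circ}(t_j)\Big)e^{-\sum_jr_j}\ \ge\ e^{kG(\pi^\circ)-R_k}.\end{aligned}$$
The last step uses Jensen's inequality and Proposition 3. Taking the supremum over $\pi^\circ$ proves (2).

The random variable in (2) lies in $[0,1]$, so it is at least $e^{-R_k}/2$ with probability at least $e^{-R_k}/2$. On that event, the average error of the iterates is at most $(R_k+\log2)/k$. ∎

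**Proof of Corollary 1 (Running Time).** Restrict clocks to times below $L'=\lceil H(B+\log(2+2/\varepsilon))\rceil$. The omitted terms in (1) sum to at most
$$\gamma^{L'}\le e^{\mathcal F^\star}\frac{\varepsilon}{2+2\varepsilon},$$
so the optimum falls by at most $\varepsilon/2$. Renormalizing the truncated prior only shifts the objective, and Theorem 4 applies to it.

Let $y=\log(2+B/\varepsilon)$ and $k=\lceil C'B^2y^2/\varepsilon\rceil$. For a large enough constant $C'$, we have $R_k=O(B^2y^2)$ and $(R_k+\log2)/k\le\varepsilon/2$. Keep the best of $\lceil4e^{R_k}\rceil$ independent runs. Each round takes $O(L'|\mathcal S|^2|\mathcal A|)$ operations, and $kL'/H=e^{O(B^2y^2)}$. ∎

Each round is recomputed from the integer counts $n_u$, so rounding errors do not accumulate across rounds. Precision polynomial in $N$ and $R_k$ therefore suffices.

**Proof of Corollary 2 (Two Blocks).** For $t\in\mathcal Y$, set $J_t(x)=\mathbb E_xA(\cdot,t)-\mathrm{KL}(x\|\mu)$, and use $\nu$ in place of $p_T$. The iterates are $x_1=\mu$ and $x_j\propto\mu\exp\big(\frac1{j-1}\sum_{i<j}A(\cdot,t_i)\big)$. The function $X=A(\cdot,t_j)-\log(x_j/\mu)$ has range at most $2B$. The Gibbs principle and Hoeffding's lemma give
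$$r_j=\max_x\{\mathbb E_xX-\mathbb E_{x_j}X-j\,\mathrm{KL}(x\|x_j)\}\le\min\{2B,\ B^2/(2j)\}.$$
The proof of Theorem 4 now applies with $R_k=O(B^2\log(2+k/B))$. Take $k=\lceil C'B^2\log(2+B/\varepsilon)/\varepsilon\rceil$ and restart $\lceil4e^{R_k}\rceil$ times. ∎

### A.4 Lemmas

**Lemma 1.** *Consider a free instance with $\ell\in[-B,0]$ and rational $e^\ell$, and let $\eta\in(0,1)$. In time $\mathrm{poly}(N,B,\log(1/\eta))$, one can construct an outcome-driven instance with positive dynamics and the same actions, horizon and reward range. Its optimum, after a known shift, is within $\eta$ of the original. This also holds for the optima over stationary policies.*

*Proof.* Let $p_f$ be the dynamics of the free instance. Add a state $g$ that copies the rewards and outgoing transitions of $s_0$. For small $\zeta>0$ and $s'\in\mathcal S$, set
$$p_d(g\mid s,a)=\zeta e^{\ell(s,a)},\qquad p_d(s'\mid s,a)=\frac\zeta{|\mathcal S|}+\big(1-\zeta-\zeta e^{\ell(s,a)}\big)p_f(s'\mid s,a).$$
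The new reward is $\ell+\log\zeta$, and we remove the shift.

Under any policy, the two processes can be coupled to agree through time $t$ with probability at least $1-2\zeta t$. In both, $J_t$ is the expectation of the reward at time $t$ minus the sum of the conditional action divergences. This quantity lies in $[-B-(t+1)\log|\mathcal A|,\,0]$. The exponential is 1-Lipschitz on $(-\infty,0]$, so $e^{G(\pi)}$ changes by at most
$$2\zeta\sum_tp_T(t)\,t\,\big(B+(t+1)\log|\mathcal A|\big)\le4\zeta H^2(B+\log|\mathcal A|).$$
Both optima are at least $-B$. It suffices to take $\zeta$ to be a power of $1/2$ that makes this bound at most $\eta e^{-B}$. ∎

**Lemma 2.** *For every policy $\pi'$,*
$$\sum_{t\in\mathcal D}J_t(\pi')=n_0V_0(s_0)-\sum_{t\in\mathcal D}K_t(\pi'\|\pi^{\mathcal D}).$$

*Proof.* Suppressing state and action arguments, the left side equals
$$\mathbb E_{\pi'}\sum_u\big[(n_u-n_{u+1})\ell_u-n_u\log(\pi'_u/p)\big].$$
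Substitute $\log(\pi'_u/p)=\log(\pi'_u/\pi^{\mathcal D}_u)+Q_u-V_u$ and
$$n_uQ_u=(n_u-n_{u+1})\ell_u+n_{u+1}\mathbb E[V_{u+1}\mid s_u,a_u].$$
The reward terms cancel, and the terms $n_uV_u-n_{u+1}V_{u+1}$ telescope. ∎

**Lemma 3.** *Let $\pi=\pi^{\mathcal D}$ and $I=[v,v']$ with $n_v\le2n_{v'}$. Then $\mathbb E_\pi e^{-\Lambda_I}=1$ and $\mathbb E_\pi\Lambda_I^2\le(4B)^2$.*

*Proof.* The first claim holds because each ratio $p/\pi_u$ has conditional mean $1$. If $n_{v'}=0$, then $\Lambda_I=0$. Otherwise,
$$\sum_{u=v}^{v'-1}h_u\le\log(n_v/n_{v'})\le1.$$
Write $\bar V_{u+1}=\mathbb E[V_{u+1}\mid s_u,a_u]$. Since $\Lambda_I=\sum_{u\in I}(Q_u-V_u)$,
$$\Lambda_I=(Q_{v'}-V_v)+\sum_{u=v}^{v'-1}h_u(\ell_u-\bar V_{u+1})-M,\qquad M=\sum_{u=v}^{v'-1}(V_{u+1}-\bar V_{u+1}).$$
The first two terms are each at most $B$ in absolute value. The sum $M$ has martingale increments, so
$$\mathbb EM^2=\sum_{u=v}^{v'-1}\mathbb E\big[(V_{u+1}+B)^2-(\bar V_{u+1}+B)^2\big].$$
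The numbers $\bar V_{u+1}+B$ and $Q_u+B$ lie in $[0,B]$ and differ by at most $Bh_u$. Also, $\mathbb E[Q_u\mid s_u]-V_u=\mathrm{KL}(\pi_u\|p)\ge0$. With Jensen's inequality, these facts give
$$\mathbb E(\bar V_{u+1}+B)^2\ge\mathbb E(Q_u+B)^2-2B^2h_u\ge\mathbb E(V_u+B)^2-2B^2h_u.$$
Telescoping yields $\mathbb EM^2\le3B^2$. The $L^2$ norm of $\Lambda_I$ is therefore at most $(2+\sqrt3)B\le4B$. ∎

**Lemma 4.** *Let $B,c\ge1$. If $\mathbb E_\mu e^X\le1$ and $\mathbb E_\mu X^2\le(5B)^2$, then every distribution $\mu'$ satisfies*
$$\mathbb E_{\mu'}X-\mathbb E_\mu X-c\,\mathrm{KL}(\mu'\|\mu)\le\min\{5B,\ 14B^2/c\}.$$

*Proof.* By the Gibbs principle, the left side is at most $c\log\mathbb E_\mu e^{X/c}-\mathbb E_\mu X$. Jensen's inequality gives $\mathbb E_\mu e^{X/c}\le1$, which proves the first bound.

For the second, note that
$$e^{x/c}-1-x/c\le c^{-2}(x^2/2+e^x).$$
This follows from Taylor's theorem when $x\le0$ and from the power series when $x>0$. Combining it with $\log z\le z-1$ gives the bound $(25B^2/2+1)/c\le14B^2/c$. ∎
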